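# A short proof of the approximation rates for incremental neural network algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Meir and Maiorov bounded the $L_q$ error of a two-layer network built greedily, one unit at a time, for targets in the Sobolev class $W_2^r$. We give a short, self-contained proof of their theorem. It uses no integral representation, no splines and no approximation of convex hulls. Instead, Plancherel's identity in the bias variable shows that a residual which no single unit can reduce much is poorly correlated with every smooth function. The same argument removes the factor $n^\varepsilon$ from the bound and gives a strictly larger exponent for $q>2$.

## 1 Introduction and background

An incremental algorithm replaces the joint fitting of all the weights of a network by a sequence of problems, each involving one hidden unit. The basic theoretical question is how much accuracy this costs.

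For targets in the closed convex hull of a bounded set of units, the question was answered by Jones [5] and Barron [1] in Hilbert space, and by Donahue *et al.* [4] in $L_q$. Meir and Maiorov [9, Theorem 4.1] obtained rates for the Sobolev class. Their proof, sketched in [9] with details deferred to [10], has several stages. The target is approximated by splines. The Radon and wavelet transforms give an integral representation by units [7], whose total mass is estimated and which is then sampled. Finally, the convex hull theorem of [4] is applied and the errors are balanced.

Later work has simplified parts of this scheme. Barron *et al.* [2] handle targets outside the convex hull by interpolation, and Li and Zhang [6] do so for a fully corrective algorithm in $L_q$. Mao *et al.* [8] give a short proof, by Radon inversion, that sufficiently smooth functions lie in a multiple of the closed convex hull of $\mathrm{ReLU}^k$ units. Along all these routes one must still construct a function in a convex hull close to the target, and then invoke a separate theorem about that hull.

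The contribution of this paper is a proof that needs neither step. We compare the greedy choice with one explicit output weight for each unit, integrate over the bias, and run an induction. The only results used beyond calculus are the Fubini and Plancherel theorems and the Hölder and Hausdorff–Young inequalities.

Two ingredients are borrowed. Testing a residual against its norming functional is standard in greedy approximation [4]. Taking the Fourier transform in the bias and rescaling the inner weight is the calculation behind the ridgelet formula of Murata [11] and Candès [3]; see [12] for related work on integrable activations. We apply that calculation to the gain of a greedy step, rather than to the target.

## 2 Problem statement

Let $K\subset\mathbf R^d$ be compact, with volume $|K|$. For real functions on $K$ we write $\|\cdot\|_q$ for the $L_q(K)$ norm and $(f,v)=\int_Kfv$. The activation $\sigma:\mathbf R\to\mathbf R$ is a Borel function, not almost everywhere zero, and its norms are taken over $\mathbf R$. Put $\sigma_{a,b}(x)=\sigma(a^Tx+b)$ and

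$$\mathcal H_\eta=\{c\,\sigma_{a,b}:\ a\in\mathbf R^d,\ b\in\mathbf R,\ |c|\le\eta\}.\tag{1}$$

Let $h_0=0$ and $\alpha_k=1-1/k$. A sequence $h_1,h_2,\dots$ is *$\varepsilon$-greedy in $L_q$* for $f$ if

$$\|f-h_k\|_q\le\inf_{g\in\mathcal H_{\eta_k}}\|f-\alpha_kh_{k-1}-(1-\alpha_k)g\|_q+\varepsilon_k .\tag{2}$$

This is the algorithm of [9], except that $\eta$ may vary with the step.

With $\hat f(\xi)=\int f(x)e^{-2\pi i\xi^Tx}dx$, the Sobolev class $W_2^r$ consists of the restrictions to $K$ of functions satisfying

$$\int_{\mathbf R^d}(1+|\xi|^2)^r|\hat f(\xi)|^2d\xi\le1 .$$

For integer $r$ and a Lipschitz domain, this agrees up to constants with the definition by derivatives. Set

$$\delta=\Big(\frac12-\frac1q\Big)_+,\qquad r^*=\frac d2+\delta,\qquad
\gamma=\frac{r-d\delta}{2(r^*-d\delta)}=\begin{cases}\dfrac{r/d-\delta}{1/d+2/q-2/(qd)}&q>2,\\[2mm] r/d&q\le2.\end{cases}$$

The theorem of Meir and Maiorov states that, for $1<q<\infty$ and $d\delta<r<r^*$, the algorithm with $\varepsilon_k=0$ and a suitable $\eta$ approximates every $f\in W_2^r$ in $L_q$ with error $O(n^{-\gamma+\varepsilon})$, for every $\varepsilon>0$.

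Two conventions implicit in [9] should be spelled out.

* **The activation.** Besides the $L_q$ bound imposed in [9], the representation used there requires $\sigma\in L_1\cap L_2$ and further admissibility conditions (see [7], and the summary in [14, §5.1]). We assume only $\sigma\in L_1\cap L_{\max(q,2)}$. A bounded monotone sigmoid $s$ enters, as usual, through $\sigma(t)=s(t+1)-s(t)$.
* **The case $q<2$.** In [9] this case is deduced from $q=2$ by Hölder's inequality. Thus the units are selected in $L_2$ and the error is measured in $L_q$. We do the same.

The Appendix, which the proof does not use, shows that the theorem is false for single sigmoids, and false for selection in $L_q$ with $q$ near $1$. It also shows that for $q\ge2$ the rate of [9] holds without the assumption $\sigma\in L_1$.

To obtain the rate $n^{-\beta}$ we require, for a suitable constant $A$,

$$\eta_k\ge Ak^{1-\beta},\qquad 0\le\varepsilon_k\le k^{-3/2}\qquad(1\le k\le n).\tag{3}$$

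This allows exact minimization with any fixed $\eta\ge An^{1-\beta}$, including $\eta=\infty$. Constants may depend on $\sigma$, $K$, $d$ and the exponents, but not on $f$, $n$ or the residual.

## 3 Upper bound for the $L_2$ norm

We start with two lemmas, stated for $2\le q<\infty$ because this costs nothing. Let $1/q+1/q'=1$. To a function $u$ with $\|u\|_q=1$ we associate

$$v=|u|^{q-2}u,\qquad G(a,b)=(v,\sigma_{a,b}),\qquad \Delta=1-\inf_{g\in\mathcal H_1}\|u-g\|_q .$$

We extend $v$ by zero outside $K$. Note that $\|v\|_{q'}=(u,v)=1$. The number $\Delta\in[0,1]$ is the gain available from one unit.

**Lemma 3.1** *Let $\sigma\in L_1\cap L_q$, $d\delta<r<d/2$ and $\beta=\frac q2(\frac rd-\delta)$. If $\int G(a,b)^2db\le\lambda$ for every $a$, then $|(f,v)|\le C\lambda^\beta$ for every $f\in W_2^r$.*

**Proof** Let $B(R)=\int_{|\xi|\le R}|\hat v|^2$. The Fourier transform of $G(a,\cdot)$ is $\hat\sigma(t)\hat v(-ta)$, so

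$$\int|\hat\sigma(t)|^2|\hat v(-ta)|^2dt\le\lambda .$$

Since $\sigma$ is real and nonzero, we can fix $\tau>0$ with $\int_\tau^\infty|\hat\sigma|^2>0$. Integrate over $|a|\le R/\tau$, keep only $t\ge\tau$, and substitute $\xi=-ta$. This gives

$$B(R)\int_\tau^\infty|\hat\sigma(t)|^2t^{-d}dt\le C\lambda R^d.\tag{4}$$

Also $\|\hat v\|_{L_q(\mathbf R^d)}\le1$ by Hausdorff–Young, so Hölder's inequality gives

$$B(R)\le CR^{d-2d/q}.\tag{5}$$

Since $r>d\delta$, Hölder's inequality shows that $\hat f\in L_{q'}$. Hence $f\in L_q$ and Parseval's formula applies to $(f,v)$. By Cauchy–Schwarz and Fubini,

$$(f,v)^2\le\int\frac{|\hat v(\xi)|^2}{\max(1,|\xi|)^{2r}}\,d\xi=2r\int_1^\infty B(R)R^{-2r-1}dR .\tag{6}$$

By (4) and (5), this is at most

$$C\int_0^\infty\min(\lambda,R^{-2d/q})\,R^{d-2r-1}dR=C'\lambda^{2\beta}.$$

The last integral converges because $d\delta<r<d/2$, and is evaluated by splitting at $R=\lambda^{-q/(2d)}$. ∎

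**Lemma 3.2** *Let $f\in L_q(K)$ and $0<\beta\le1/2$. Suppose that $|(f,v)|\le M\Delta^\beta$ whenever $\|u\|_q=1$. If (2) and (3) hold with $A=3(M+1)$, then $\|f-h_n\|_q\le An^{-\beta}$.*

**Proof** Taking $u$ proportional to $f$ shows that $\|f\|_q\le M$. Put $S_k=k(f-h_k)$ and $T_k=(M+1)\sum_{j=1}^kj^{-\beta}$, so that

$$(M+1)k^{1-\beta}\le T_k\le2(M+1)k^{1-\beta}.$$

It suffices to prove $\|S_k\|_q\le T_k$, which we do by induction from $S_0=0$. Let $w=S_{k-1}+f$ and $m=\|w\|_q$. Then $m\le T_{k-1}+M\le\eta_k$, so multiplying (2) by $k$ gives

$$\|S_k\|_q\le\inf_{g\in\mathcal H_m}\|w-g\|_q+k^{-\beta}.$$

If $m\le Mk^{1-\beta}$, the choice $g=0$ completes the step. Otherwise take $u=w/m$. The infimum equals $m-m\Delta$, and

$$m=(S_{k-1},v)+(f,v)\le T_{k-1}+M\Delta^\beta .$$

Therefore

$$\|S_k\|_q\le T_{k-1}+Mk^{-\beta}\big[(k\Delta)^\beta-k\Delta\big]+k^{-\beta}\le T_k,$$

because $t^\beta-t\le1$ for $t\ge0$. ∎

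The two lemmas reduce the problem to the estimate

$$\int G(a,b)^2db\le C\Delta\qquad\text{for every }a.\tag{7}$$

To prove it we use the following instance of Fubini's theorem, valid for $\omega\ge0$:

$$\int_{\mathbf R}\int_K\omega\,|\sigma_{a,b}|^s\,dx\,db=\|\sigma\|_s^s\int_K\omega\,dx .\tag{8}$$

**Theorem 3.3** *Let $\sigma\in L_1\cap L_2$, $0<r<d/2$ and $\beta=r/d$. There is a constant $A$ such that, for every $f\in W_2^r$, every $\varepsilon$-greedy sequence in $L_2$ obeying (3) satisfies $\|f-h_n\|_2\le An^{-r/d}$.*

**Proof** Fix $a,b$. Put $D=|G|+\|\sigma_{a,b}\|_2^2$ and, if $D>0$, put $c=G/D\in[-1,1]$. Then

$$1-2\Delta\le\|u-c\sigma_{a,b}\|_2^2\le1-2cG+c^2D=1-G^2/D .$$

Hence $G^2\le2\Delta D$, which also holds if $D=0$. By (8), $\int D\,db\le|K|^{1/2}\|\sigma\|_1+|K|\,\|\sigma\|_2^2$. This proves (7). ∎

## 4 Upper bound for general $L_q$ norms

For $q>2$ we need only replace the expansion of the square by Taylor's formula.

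**Theorem 4.1** *Let $1<q<\infty$, $p=\max(q,2)$ and $\sigma\in L_1\cap L_p$. Suppose that*

$$0<\beta<\frac12,\qquad\beta\le\frac p2\Big(\frac rd-\delta\Big).\tag{9}$$

*There is a constant $A$ such that, for every $f\in W_2^r$, every $\varepsilon$-greedy sequence in $L_p$ obeying (3) satisfies*

$$\|f-h_n\|_q\le An^{-\beta}.$$

*If $d\delta<r<r^*$, one may take $\beta=\gamma$, and for $q>2$ one may take some $\beta>\gamma$.*

**Proof** Lowering $r$ enlarges $W_2^r$, so we may assume equality in the second condition of (9). Then $d\delta<r<d/2$. For $q\le2$, combine Theorem 3.3 with $\|\cdot\|_q\le|K|^{1/q-1/2}\|\cdot\|_2$.

For $q>2$ we prove (7). By Taylor's formula there is $L=L(q)\ge1$ such that, for real $s,t$,

$$|s-t|^q\le|s|^q-q|s|^{q-2}st+L\big(|s|^{q-2}t^2+|t|^q\big).$$

Put

$$D=|G|+L\int_K\big(|u|^{q-2}\sigma_{a,b}^2+|\sigma_{a,b}|^q\big)dx .$$

For $|c|\le1$ we have $|c|^q\le c^2$, and hence

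$$1-q\Delta\le(1-\Delta)^q\le\|u-c\sigma_{a,b}\|_q^q\le1-qcG+c^2D.\tag{10}$$

The choice $c=G/D$ gives $(q-1)G^2\le q\Delta D$, so again $G^2\le2\Delta D$. By (8),

$$\int D\,db\le\|\sigma\|_1\int_K|u|^{q-1}+L\|\sigma\|_2^2\int_K|u|^{q-2}+L\|\sigma\|_q^q\,|K| .$$

Here $\sigma\in L_1\cap L_q\subset L_2$, and each integral over $K$ is at most $\int_K(1+|u|^q)=|K|+1$. This proves (7), and Lemmas 3.1 and 3.2 give the bound.

Finally, $d\delta<r<r^*$ means $0<\gamma<1/2$. For $q\le2$ we have $\gamma=r/d$, while for $q>2$,

$$\gamma=\frac{r/d-\delta}{2/q+2\delta/d}<\frac q2\Big(\frac rd-\delta\Big).\qquad∎$$

## 5 Discussion

The theorem of Meir and Maiorov follows from the pointwise inequality $G^2\le2\Delta D$, integrated over the bias. Since (8) does not depend on $a$, all scales are treated at once, and no factor $n^\varepsilon$ is lost.

For $q>2$ we obtain the exponent $\frac q2(\frac rd-\frac12+\frac1q)$ when $r<d/2$, and every exponent below $1/2$ when $r\ge d/2$. Exponents of the first form are familiar from sparse trigonometric approximation with small smoothness (see [13] and its references). They are smaller than $r/d$, so we do not settle the question raised in [9] of whether incremental algorithms are optimal for $q>2$.

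## Appendix: On the hypotheses

**A. The size of the units.** *For $q\ge2$, Theorem 4.1 remains true if the infimum in (2) is taken over any set containing those $g\in\mathcal H_{Ak^{1-\beta}}$ with $\|g\|_q\le Ak^{1-1/q-\beta}$.*

Thus $\eta$ may bound the norm of a unit rather than its coefficient. For $q=2$ we recover the size $O(n^{1/2-r/d})$ given in [9].

At step $k$, define $\Delta$ using only those $g\in\mathcal H_1$ with $\|g\|_q^q\le1/k$. If $G^2>D/k$, take $c=\operatorname{sgn}(G)(kD)^{-1/2}$. Then $|c|\le1$ and $\|c\sigma_{a,b}\|_q^q\le c^2D=1/k\le cG$, so (10) gives $G^2\le4k\Delta^2D$. In all cases, therefore, $G^2\le k^{-1}(1+2k\Delta)^2D$. Since $2\beta<1$, Lemma 3.1 yields $|(f,v)|\le Mk^{-\beta}(1+k\Delta)$, with a larger $M$. This inequality suffices for the induction step of Lemma 3.2. ∎

**B. Non-integrable activations.** *If $q\ge2$, $d\delta<r<r^*$ and merely $\sigma\in L_q$, the bound of Theorem 4.1 holds for every $0<\beta<\gamma$.*

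Let $N=\|\sigma_{a,b}\|_q^q$, and take $\lambda\in(0,1]$ with $\lambda\ge\Delta$. The inequality $G^2\le2\Delta D$ still holds, and $D\le|G|+L(N^{2/q}+N)$ by Hölder's inequality. Thus $G^2\le C\lambda(\lambda+N^{2/q}+N)$. Since $\int N\,db\le C$, for $1\le T\le C/\lambda$ and any interval $J$ of length at most $4T$ we get

$$\int_JG^2db\le C\lambda T^{2\delta}.\tag{11}$$

As $\sigma$ is not a polynomial, there is a real Schwartz function $\psi$, with $\hat\psi=0$ near the origin, such that $\sigma*\psi\ne0$. Choose a real $\chi\in C_c^\infty(1,2)$ for which

$$\varphi(y)=\int\chi(s)(\sigma*\psi)(sy)\,ds$$

is not identically zero. The function $\sigma*\psi$ has bounded primitives of all orders, so integration by parts shows that $\varphi$ decays faster than any power. Put

$$G_\varphi(a,b)=(v,\varphi_{a,b})=\iint\chi(s)\psi(t)\,G(sa,sb-t)\,dt\,ds .$$

By Minkowski's inequality, $G_\varphi$ satisfies (11) on $J=[-T,T]$. For $|a|\le C/\lambda$ and fixed $0<\varepsilon<1$, take $T=|a|\max_K|x|+\lambda^{-\varepsilon}$. The decay of $\varphi$ bounds the integral over $|b|>T$ by $C\lambda$. Hence $\int G_\varphi^2\,db\le C\lambda^{1-\varepsilon}(1+|a|)^{2\delta}$.

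The proof of (4), applied to $\varphi$, now gives $B(R)\le C\lambda^{1-\varepsilon}R^{2r^*}$ for $1\le R\le1/\lambda$. Use this in (6) up to $R=\lambda^{-1/(2r^*-2d\delta)}\le1/\lambda$, and use (5) beyond that point. The result is $(f,v)^2\le C\lambda^{2\gamma-\varepsilon}$. Let $\lambda\downarrow\Delta$ and apply Lemma 3.2. ∎

In the next two examples $h_k=\alpha_kh_{k-1}+g_k/k$, where $g_k$ attains the infimum in (2). The letters $c,c_0$ denote positive constants.

**C. Single sigmoids do not suffice.** *Let $K=[0,1]$, $q=2$ and $0<r<1/2$, and let $\sigma$ be monotone. For every $n$ there is $f\in W_2^r$ with $\|f-h_n\|_2\ge cn^{-r/2}$, whatever the $\eta_k$.*

Let $R=8\lceil\sqrt n\,\rceil$. Take $f=c_0R^{-r}\sin(2\pi Rx)$ on $[\frac14,\frac34]$ and $f=0$ elsewhere. Interpolation between $L_2$ and $H^1$ shows that $f\in W_2^r$ for small $c_0$. The primitive of $f$ is supported in $[\frac14,\frac34]$ and bounded by $\|f\|_2/R$. A monotone $g$ has variation at most $4\|g\|_2$ on that interval. Integration by parts gives $|(f,g)|\le4\|f\|_2\|g\|_2/R$.

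Comparing $g_k$ with $tg_k$ for $0\le t\le1$ gives

$$\|g_k\|_2^2\le\|S_{k-1}+f\|_2^2-\|S_k\|_2^2 .$$

Hence $\|S_k\|_2\le k\|f\|_2$ and, on summing, $\sum_{k\le n}\|g_k\|_2^2\le n^2\|f\|_2^2$. Since $h_n=\frac1n\sum_{k\le n}g_k$, we obtain $(f,h_n)\le4\sqrt n\,\|f\|_2^2/R\le\frac12\|f\|_2^2$. Thus $\|f-h_n\|_2\ge\frac12\|f\|_2\ge cn^{-r/2}$. ∎

**D. Selection in $L_q$ fails for $q$ near $1$.** *Let $d=3$, $r=1$, $K=\{|x|\le3\}$ and $\sigma(t)=(1-|t|)_+$, and select the units in $L_q$, $1<q<2$. For every $n$ and $\eta$ there is $f\in W_2^1$ with $\|f-h_n\|_q\ge cn^{-4q(q-1)}$.*

For $q=1.05$ this exponent is $0.21$, whereas $r/d=1/3$.

For $0<\rho\le1/3$ put

$$U=\{|x|<\rho\},\qquad V=\{|x|\le2\},\qquad g_0=\tau\sigma(x_1-3),\qquad\zeta=\tau(\rho-|x|)_+ .$$

Fix $\tau\in(0,1]$ so small that $2g_0$ and $g_0+\zeta$ lie in $W_2^1$ for all such $\rho$. If $\eta<\tau$, then $|h_n|\le\tau$, and the error for $f=2g_0$ is bounded below by a constant. So assume $\eta\ge\tau$ and take $f=g_0+\zeta$.

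If all earlier steps chose $g_0$, step $k$ minimizes $\|k\zeta-e\|_q$, where $e=g-g_0$. Let $X=\|e\|_{L_q(K\setminus U)}$. If $g$ vanishes on $U$, then $\|k\zeta-e\|_q^q=\|k\zeta\|_q^q+X^q$, so $g_0$ is the unique best unit of this kind.

Suppose instead that $g(z)\ne0$ for some $z\in U$. Since $|g|$ is concave on the convex set $\{g\ne0\}$, we have $|g((x+z)/2)|\ge|g(x)|/2$ for $x\in K$. These midpoints lie in $V$, where $e=g$. Hence $\|g\|_q\le C\|e\|_q$, and so $\|g_0\|_q\le C\|e\|_q$.

Moreover, $g$ is constant in some direction, and $V\setminus U$ contains at least $1/\rho$ disjoint translates of $U$ in that direction. Thus $\|e\|_{L_q(U)}\le\rho^{1/q}X$, and it follows that $X\ge c_0$. By convexity,

$$\|k\zeta-e\|_q^q\ge\|k\zeta\|_q^q-q\|k\zeta\|_q^{q-1}\rho^{1/q}X+X^q .$$

Take $\rho=cn^{-q(q-1)}$ with $c$ small. As $\|\zeta\|_q\le1$, the right side exceeds $\|k\zeta\|_q^q$ for all $k\le n$. Every step therefore chooses $g_0$, and $\|f-h_n\|_q=\|\zeta\|_q\ge c\rho^4$. ∎

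## References

[1] A.R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 39:930–945, 1993.

[2] A.R. Barron, A. Cohen, W. Dahmen, and R.A. DeVore. Approximation and learning by greedy algorithms. *Ann. Statist.*, 36:64–94, 2008.

[3] E.J. Candès. Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.*, 6:197–218, 1999.

[4] M.J. Donahue, L. Gurvits, C. Darken, and E. Sontag. Rates of convex approximation in non-Hilbert spaces. *Constr. Approx.*, 13:187–220, 1997.

[5] L. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 20:608–613, 1992.

[6] Y. Li and G. Zhang. Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces. arXiv:2612.28766, 2026.

[7] V.E. Maiorov and R. Meir. On the near optimality of the stochastic approximation of smooth functions by neural networks. *Adv. Comput. Math.*, 13:79–103, 2000.

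[8] T. Mao, J.W. Siegel, and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.

[9] R. Meir and V. Maiorov. On the optimality of incremental neural network algorithms. In *Advances in Neural Information Processing Systems 11*, pages 295–301, 1998.

[10] R. Meir and V. Maiorov. On the optimality of neural-network approximation using incremental algorithms. *IEEE Trans. Neural Networks*, 11:323–337, 2000.

[11] N. Murata. An integral representation of functions using three-layered networks and their approximation bounds. *Neural Networks*, 9:947–956, 1996.

[12] J.W. Siegel and J. Xu. Approximation rates for neural networks with general activation functions. arXiv:1904.02311, 2019.

[13] V.N. Temlyakov. Constructive sparse trigonometric approximation for functions with small mixed smoothness. arXiv:1503.00282, 2015.

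[14] L. Tinsi and A.S. Dalalyan. Risk bounds for aggregated shallow neural networks using Gaussian prior. arXiv:2112.11086, 2021.
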